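# Minimax-regret treatment rules with many treatments and unbalanced samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical success rule picks the treatment with the highest estimated welfare. Masten (Jpn Econ Rev 74:501–537, 2023) proved that it is locally asymptotically minimax under regret loss when all welfare estimates have the same asymptotic variance. This paper determines exactly when that conclusion holds, and what can be done when it fails. I first prove that, with three or more treatments, equal variances are necessary as well as sufficient. I then construct a penalized rule from one scalar equation and bound its excess over the minimax regret for every design. With $K$ treatments of comparable precision, this excess is $O(1/\sqrt{\log K})$ standard errors. The excess of the empirical success rule can be of order $\sqrt{\log\log K}$, and I find the sharp constant. Finally, I show that when treatments are equally noisy, the balanced design with the empirical success rule is minimax among all fixed designs and all rules.

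## 1 Introduction

An experiment that compares several policies rarely measures them equally well. Control groups are often enlarged, costly treatments receive few subjects, and outcomes vary more under some treatments than others. Following Wald (1950) and Manski (2004), I judge a rule for choosing among the policies by its maximal expected regret.

With two treatments, Hirano and Porter (2009) showed that the empirical success rule is locally asymptotically minimax whatever the design. Masten (2023, theorem 3) extended this to any finite number of treatments, provided that all welfare estimates have the same asymptotic variance. With a common outcome model, this means that the samples are asymptotically balanced. He left unbalanced samples open. His finite-sample computations also suggested that balanced designs are best.

In this paper, I drop the balance assumption. In the first part, I prove that the empirical success rule is locally asymptotically minimax *if and only if* there are two treatments or all the variances are equal. In the second part, I give an explicit rule for arbitrary variances whose excess over the minimax regret vanishes as the number of comparably noisy treatments grows. I also find how much the empirical success rule loses, and I strengthen Masten's theorem from optimality over rules to optimality over designs and rules together.

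The closest work is Joo (2025). For a bounded parameter space and an arbitrary covariance matrix, he describes the minimax rule as a Bayes rule against a least favorable prior, which is computed numerically, and he studies its plug-in version. He also reports that empirical success is not optimal under heterogeneous variances, and illustrates this by computations with three treatments. For independent samples, I prove this for every $K\ge3$ and every vector of unequal variances. My arguments do not use his results.

The ranking and selection literature studied related questions. Optimality under equal variances goes back to Bahadur (1950), Bahadur and Goodman (1952), and Lehmann (1966). Chen and Guggenberger (2025) give a finite-sample result for balanced samples with bounded outcomes. Under 0–1 loss, Gupta and Miescke (1988) showed that equal sample sizes are necessary for minimaxity with three or more populations; also see Dhariyal and Misra (1994). That result is driven by states with nearly equal means, where regret is nearly zero, so it does not carry over to regret loss. Indeed, under regret loss the rule is admissible for every design (Miescke & Park, 1999). Xiao et al. (2021) study rules that adjust each estimate by a multiple of its standard error. They bound the minimax regret for unequal sample sizes up to constant and logarithmic factors, which is too coarse to separate these rules.

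On design, Manski and Tetenov (2016) support balance using upper bounds on the regret of the empirical success rule. Bechhofer et al. (1991) optimize that rule's probability of correct selection. My design result concerns exact asymptotic regret and allows the rule to change with the design.

## 2 Asymptotic optimality of the empirical success rule

In this section, I characterize the designs under which the empirical success rule is locally asymptotically minimax. Section 2.1 gives the setup, and section 2.2 reduces the problem to a Gaussian limit experiment. Section 2.3 describes the states at which the rule does worst. Section 2.4 shows that, with unequal variances, these states cannot support a least favorable prior. Section 2.5 returns to the sampling problem.

### 2.1 Setup

There are $K\ge2$ treatments. Under treatment $k$, outcomes have distribution $P_{k,\theta_k}$ and welfare is $w_k(\theta_k)$, where $\theta_k$ lies in an open subset of a Euclidean space. A treatment rule $\delta_N$ maps a dataset of total size $N$ into a probability vector over treatments. Its expected regret is

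$$R_N(\delta_N,\theta)=\max_k w_k(\theta_k)-\sum_{k=1}^K w_k(\theta_k)\,\mathbb E_\theta\delta_{k,N}.$$

I consider local sequences $\theta_0+h/\sqrt N$ around a point where all treatments have the same welfare, normalized to zero.

**Assumption 1** (Data generating process) We observe independent random samples from $P_{1,\theta_1},\dots,P_{K,\theta_K}$. Their sizes $n_k$ are non-random, sum to $N$, and satisfy $n_k/N\to\lambda_k\in(0,1)$.

**Assumption 2** (Model regularity) For each $k$, the family $\{P_{k,\theta_k}\}$ is differentiable in quadratic mean at $\theta_{0,k}$, with nonsingular information matrix $I_k$. The function $w_k$ vanishes at $\theta_{0,k}$ and is differentiable there, with gradient $\dot w_k\ne0$.

Define

$$s_k^2=\dot w_k'I_k^{-1}\dot w_k,\qquad \sigma_k=s_k/\sqrt{\lambda_k}.$$

Thus $s_k$ measures the noise per observation, and $\sigma_k/\sqrt N$ is the asymptotic standard error of an efficient welfare estimate. Let $\sigma=(\sigma_1,\dots,\sigma_K)$, with extreme entries $\sigma_{\min}$ and $\sigma_{\max}$.

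**Assumption 3** (Estimators) Each $\hat\theta_{k,N}$ is computed from sample $k$ and is best regular: under $\theta_0+h/\sqrt N$, for every $h$,

$$\sqrt N(\hat\theta_{k,N}-\theta_{0,k})\rightsquigarrow\mathcal N(h_k,\lambda_k^{-1}I_k^{-1}).$$

The estimator $\hat\sigma_N\in(0,\infty)^K$ is consistent for $\sigma$ under $\theta_0$.

Given a function $b:(0,\infty)^K\to\mathbb R^K$, the *penalized rule* $\delta_N^b$ picks a treatment that maximizes

$$w_k(\hat\theta_{k,N})-b_k(\hat\sigma_N)/\sqrt N. \tag{1}$$

Ties may be broken in any way. The choice $b=0$ gives the *plug-in* or *empirical success rule* $\delta_N^0$, which does not use $\hat\sigma_N$.

I evaluate a sequence of rules by its local asymptotic maximal regret,

$$\mathcal R(\delta_N)=\sup_J\ \liminf_{N\to\infty}\ \max_{h\in J}\ \sqrt N\,R_N\!\left(\delta_N,\theta_0+h/\sqrt N\right),$$

where $J$ ranges over finite sets. A sequence is *locally asymptotically minimax* if it minimizes $\mathcal R$.

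### 2.2 The limit experiment

Let $Z,Z_1,\dots,Z_K$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi$. Let $e_k$ be the $k$th unit vector. In the limit experiment, we observe

$$X_k=\mu_k+\sigma_kZ_k,\qquad k=1,\dots,K,$$

where the state $\mu\in\mathbb R^K$ is unknown. The regret of a rule $\delta$ and the minimax regret are

$$R(\delta,\mu)=\max_k\mu_k-\sum_k\mu_k\mathbb E_\mu\delta_k(X),\qquad V(\sigma)=\inf_\delta\sup_\mu R(\delta,\mu).$$

For $b\in\mathbb R^K$, let $\delta^b$ pick the largest $X_k-b_k$. Write

$$U(\sigma,b)=\sup_\mu R(\delta^b,\mu),\qquad U(\sigma)=U(\sigma,0).$$

**Proposition 1** *Suppose assumptions 1–3 hold.*

1. *The infimum of $\mathcal R(\delta_N)$ over all sequences of rules is $V(\sigma)$.*
2. *If $b(\cdot)$ is continuous, then $\mathcal R(\delta_N^b)=U(\sigma,b(\sigma))$.*

This reduction is standard, and follows Hirano and Porter (2009) and Masten (2023). Part 1 shows that my definition of local asymptotic minimaxity agrees with theirs. All proofs are in appendix A. Appendix B collects the facts about the normal distribution that they use.

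### 2.3 Worst-case states of the empirical success rule

Adding a constant to every coordinate of $\mu$ does not change $R(\delta^0,\mu)$. I therefore normalize states to lie in

$$H=\Big\{\mu\in\mathbb R^K:\sum_k\mu_k/\sigma_k^2=0\Big\},$$

and let $S=\{\mu\in H:R(\delta^0,\mu)=U(\sigma)\}$ be the set of worst-case states. Call treatment $k$ *best* at $\mu$ if $\mu_k$ is maximal, and *worst* if $\mu_k$ is minimal.

**Lemma 1** (Worst-case states)

1. *$S$ is nonempty and compact. For every open $O\subset H$ containing $S$, $\sup_{\mu\in H\setminus O}R(\delta^0,\mu)<U(\sigma)$.*
2. *At each $\mu\in S$ the best treatment is unique. If $j$ is worst, $i$ is not best, and $\sigma_i\ge\sigma_j$, then $\sigma_i=\sigma_j$ and $\mu_i=\mu_j$.*

So nature gives the lowest welfare to the noisiest of the inferior treatments. The proof applies a single-crossing argument, in the spirit of Karlin (1968), to nature's first-order conditions.

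When the variances are equal, part 2 says that all inferior treatments have the same welfare. This is the slippage configuration familiar from Somerville (1954). Define

$$G_K(t)=\mathbb P\Big(\max_{2\le j\le K}Z_j-Z_1>t\Big),\qquad c_K=\max_{t>0}tG_K(t).$$

The maximizer $t_K$ is unique by lemma S3. Hence, if every $\sigma_k$ equals $\sigma_0$, then

$$U(\sigma)=c_K\sigma_0, \tag{2}$$

and the worst-case states are $\sigma_0t_Ke_1,\dots,\sigma_0t_Ke_K$, up to additive constants.

### 2.4 Minimaxity in the limit experiment

Unequal variances do not stop $\delta^0$ from being a Bayes rule. For example, fix $a>0$ and give the state $a\sigma_k^2e_k$ prior probability proportional to $\sigma_k^{-2}\exp(a^2\sigma_k^2/2)$. The posterior mean of $\mu_k$ is then proportional to $\exp(aX_k)$, so $\delta^0$ is Bayes. The question is whether it can be Bayes against a prior on $S$. The next lemma restricts the support of any such prior, discrete or not.

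**Lemma 2** (Switching property) *Suppose $\delta^0$ is minimax. Then there is a nonempty compact set $T\subset S$ with the following property. Whenever $\mu\in T$ and $\mu_i>\mu_j$, there is $\tau>0$ such that*

$$\mu'=\mu-\tau(\sigma_i^2e_i-\sigma_j^2e_j)$$

*belongs to $T$ and satisfies $\mu_i'\le\mu_j'$.*

Thus nature must be able to undo any strict ranking of two treatments, without changing the others, and remain at a worst-case state. The name refers to the similar switching moves in discrete tomography (Ryser, 1957). With three or more treatments, lemmas 1 and 2 are compatible only if the variances are equal.

**Theorem 1** *$U(\sigma)=V(\sigma)$ if and only if $K=2$ or $\sigma_1=\dots=\sigma_K$.*

### 2.5 Local asymptotic minimaxity of the plug-in rule

Proposition 1 and theorem 1 give the main result of this section.

**Theorem 2** *Suppose assumptions 1–3 hold. The plug-in rule $\delta_N^0$ is locally asymptotically minimax if and only if*

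$$K=2\qquad\text{or}\qquad \frac{s_1^2}{\lambda_1}=\dots=\frac{s_K^2}{\lambda_K}.$$

*In every other case, some sequence of rules has strictly smaller local asymptotic maximal regret.*

### 2.6 Discussion

Sufficiency in theorem 2 is due to Hirano and Porter (2009) for $K=2$, and to Masten (2023) for equal variances. Necessity is the new part. With a common outcome model and $K\ge3$, it says that Masten's conclusion fails for every $\lambda\ne(1/K,\dots,1/K)$, however small the imbalance.

The improving rules in the proof use only differences between welfare estimates. They therefore do not exploit knowledge of the common welfare level at $\theta_0$.

## 3 Rules and designs for unbalanced samples

Theorem 2 does not say which rule to use instead, or how much is at stake. In this section, I first construct a nearly minimax rule. I then compare it with the plug-in rule, and finally turn to the choice of design.

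### 3.1 An explicit penalized rule

Define

$$\gamma(z)=\max_{t\ge0}t\,\Phi(z-t).$$

This is the largest regret from rejecting a superior treatment whose unit-variance estimate must clear the threshold $z$. It is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$. Let $v=v(\sigma)>0$ solve

$$\sum_{k=1}^K\Phi\big(-\gamma^{-1}(v/\sigma_k)\big)=1, \tag{3}$$

and set

$$b_k^*(\sigma)=\sigma_k\gamma^{-1}(v/\sigma_k). \tag{4}$$

The left side of (3) is jointly continuous, and decreases strictly from $K$ to $0$ as $v$ increases. Hence $v$ and $b^*$ are well defined and continuous in $\sigma$.

**Theorem 3** *Suppose assumptions 1–3 hold. For every $K\ge2$ and every design,*

$$v\ \le\ V(\sigma)\ \le\ \mathcal R\big(\delta_N^{b^*}\big)\ \le\ v+\frac{\sigma_{\max}^2}{v}.$$

The $k$th term of (3) is a lower bound on how often a rule with maximal regret $v$ must choose treatment $k$ when all treatments are equally good. These probabilities must sum to one. This is an exact Neyman–Pearson version of the change-of-measure argument used for bandits (e.g., Auer et al., 2002). The upper bound shows that the $K$ one-treatment thresholds can be combined into a single rule at little cost.

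With equal variances the penalties are equal, so the rule reduces to the plug-in rule and is exactly minimax. As $v/\sigma_k\to\infty$, lemma S1 gives

$$b_k^*=v+(1+o(1))\,\sigma_k\sqrt{2\log(v/\sigma_k)}.$$

The common term $v$ does not affect the choice. With comparable variances, the rule therefore subtracts about $\sqrt{\log\log K}$ standard errors from each estimate. A simultaneous lower confidence bound would subtract about $\sqrt{2\log K}$.

### 3.2 Comparison with the plug-in rule

Let $m\ge0$ solve $\sum_k\Phi(-m/\sigma_k)=1$, and put $D=m/\sigma_{\max}$. If $L\ge2$ treatments have $\sigma_k\ge c\,\sigma_{\max}$, then

$$D\ge c\,\Phi^{-1}(1-1/L).$$

So $D\to\infty$ whenever a growing number of treatments are comparable to the noisiest one. The remaining variances may be arbitrarily small. The limits below are taken along sequences of limit experiments, that is, after $N\to\infty$.

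**Theorem 4**

1. *For every $K$ and $\sigma$, $U(\sigma)\le\frac{10}{3}V(\sigma)$.*
2. *Along any sequence with $D\to\infty$, writing $\ell=\sqrt{2\log D}$,*
$$U(\sigma)-V(\sigma)\le(\sigma_{\max}-\sigma_{\min})\,\ell+o(\sigma_{\max}\ell).$$
*Moreover, $U(\sigma)$, $V(\sigma)$, and $v$ are all asymptotic to $m$.*
3. *Suppose $K\to\infty$ and the fraction of treatments with $\sigma_k=\sigma_{\max}$ stays bounded away from zero. Then*
$$\frac{U(\sigma)-V(\sigma)}{\sigma_{\max}}=\Big(1-\frac{\sigma_{\min}}{\sigma_{\max}}+o(1)\Big)\sqrt{\log\log K},$$
*whereas*
$$0\le\frac{U(\sigma,b^*)-V(\sigma)}{\sigma_{\max}}\le\frac{1+o(1)}{\sqrt{2\log K}}.$$

Part 1 uses a normal prior under which empirical success is Bayes, a standard device in the selection literature (e.g., Gupta & Miescke, 1988). A version with an unspecified constant can be deduced from the lower bound of Xiao et al. (2021).

Part 2 shows that Masten's conclusion survives imbalance in an approximate form, since $U/V\to1$. Part 3 shows that the error term in part 2 is sharp, including its constant.

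**Example 1** (An enlarged control group) Suppose all $s_k$ are equal, $K-1$ treatments have the same sample size, and a control group is four times as large. Then $\sigma_{\min}/\sigma_{\max}=1/2$. In units of $\sigma_{\max}$, the excess regret of the plug-in rule grows like $\frac12\sqrt{\log\log K}$. The excess regret of rule (4) tends to zero.

### 3.3 Sampling designs

Now fix $K$. Let $\bar\sigma=K^{-1}\sum_k\sigma_k$, and define

$$\kappa_K=t_K\left(\frac1K-\frac{G_K''(t_K)}{G_K(t_K)}\right).$$

**Proposition 2**

1. *For every $\sigma$, $V(\sigma)\ge c_KK\big/\sum_k\sigma_k^{-1}$.*
2. *Fix $\sigma_0>0$. As $\varepsilon=\max_k|\sigma_k-\sigma_0|\to0$,*
$$V(\sigma)=c_K\bar\sigma+o(\varepsilon)\qquad\text{and}\qquad U(\sigma,\kappa_K\sigma)=c_K\bar\sigma+o(\varepsilon).$$

By part 2, subtracting $\kappa_K$ standard errors from each estimate is minimax to first order in the imbalance. This complements theorem 3, which is most useful for large $K$. Proposition 2 also lets us compare designs $\lambda$, holding the outcome models fixed.

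**Theorem 5** *Suppose assumptions 1–3 hold for each design considered.*

1. *If $s_1=\dots=s_K=s$, then for every design $\lambda$ and every sequence of rules,*
$$\mathcal R(\delta_N)\ \ge\ \frac{c_KsK}{\sum_k\sqrt{\lambda_k}}\ \ge\ c_Ks\sqrt K.$$
*The second inequality is strict unless $\lambda$ is balanced. The balanced design with the plug-in rule attains $c_Ks\sqrt K$.*
2. *If $K\ge3$ and the $s_k$ are not all equal, then the plug-in rule under any design has strictly larger $\mathcal R$ than some other pair of a design and a sequence of rules.*

Part 1 proves the asymptotic counterpart of Masten's numerical finding in favor of balance. Part 2 shows that this finding depends on equal noise. Choosing $\lambda_k\propto s_k^2$ always makes the plug-in rule minimax for that design, but with unequal $s_k$ the design itself can be improved.

### 3.4 Discussion

Several questions remain. I do not obtain a closed form for the exact minimax rule with fixed $K$ and unequal variances, and theorem 3 says little unless $v$ is large relative to $\sigma_{\max}$. I do not claim that the constant $10/3$ is sharp. The proof of theorem 1 uses independence across treatments. Finally, theorem 5 compares non-random allocations only, and does not cover randomized or adaptive choices of $\lambda$.

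## A Proofs

**Proof of proposition 1** Put $\mu_k=\dot w_k'h_k$. As $h$ varies, $\mu$ ranges over $\mathbb R^K$. We have $\sqrt Nw_k(\theta_{0,k}+h_k/\sqrt N)\to\mu_k$. Thus, if $\mathbb E_{\theta_0+h/\sqrt N}\delta_N\to\mathbb E_\mu\delta$, then $\sqrt NR_N\to R(\delta,\mu)$.

Let $W_N=(\sqrt Nw_k(\hat\theta_{k,N}))_k$. By the delta method and independence, $W_N\rightsquigarrow X$ under $\theta_0+h/\sqrt N$. By contiguity, $\hat\sigma_N\to\sigma$ in probability under the same sequence. Ties have probability zero in the limit, so the continuous mapping theorem gives part 2.

For the upper bound in part 1, take any rule $\delta$ and any $\eta>0$. Put $c=\sqrt{1+\eta^2}$ and

$$\tilde\delta(x)=\mathbb E\,\delta\big(c^{-1}[x+\eta(\sigma_1Z_1,\dots,\sigma_KZ_K)]\big).$$

This rule is continuous, and $R(\tilde\delta,\mu)=cR(\delta,\mu/c)$. Hence $\mathcal R(\tilde\delta(W_N))=c\sup_\mu R(\delta,\mu)$, which can be made arbitrarily close to $V(\sigma)$.

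For the lower bound, fix $r<V(\sigma)$. The set of rules is weak-* compact in $L^\infty(\mathbb R^K)^K$, and each map $\delta\mapsto R(\delta,\mu)$ is weak-* continuous. The closed sets $\{\delta:R(\delta,\mu)\le r\}$, $\mu\in\mathbb R^K$, have empty intersection. So there is a finite set $J_0$ such that $\max_{\mu\in J_0}R(\delta,\mu)>r$ for every $\delta$.

Put $h_k(\mu)=\mu_kI_k^{-1}\dot w_k/s_k^2$ and $J=h(J_0)$. By local asymptotic normality (Van der Vaart, 1998, theorem 7.2), the log likelihood ratio of $\theta_0+h(\mu)/\sqrt N$ against $\theta_0$ is

$$\sum_k\frac{\mu_kX_{k,N}-\mu_k^2/2}{\sigma_k^2}+o_P(1),$$

where $X_N\rightsquigarrow\mathcal N(0,\operatorname{diag}(\sigma_k^2))$ under $\theta_0$.

Given any sequence $\delta_N$, take a subsequence that attains the liminf for $J$ and along which $(\delta_N,X_N)\rightsquigarrow(\xi,X)$ under $\theta_0$. Define $\delta(x)=\mathbb E[\xi\mid X=x]$. Le Cam's third lemma (Van der Vaart, 1998, theorem 6.6) gives

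$$\mathbb E_{\theta_0+h(\mu)/\sqrt N}\,\delta_N\to\mathbb E\Big[\xi\exp\sum_k\frac{\mu_kX_k-\mu_k^2/2}{\sigma_k^2}\Big]=\mathbb E_\mu\delta(X).$$

Therefore $\mathcal R(\delta_N)>r$. Let $r\uparrow V(\sigma)$. $\square$

**Proof of lemma 1** *Part 1.* Describe a state by its gaps $\Delta_k=\max_l\mu_l-\mu_k$. This identifies $H$ homeomorphically with the finite points of the compact space

$$\mathcal C=\{\Delta\in[0,\infty]^K:\min_k\Delta_k=0\}.$$

The finite points form an open subset of $\mathcal C$. For $\Delta\in\mathcal C$, define

$$\Psi(\Delta,\sigma,b)=\mathbb E\Delta_{\hat k},\qquad \hat k=\operatorname*{argmax}_k\,(\sigma_kZ_k-\Delta_k-b_k).$$

At finite points this equals $R(\delta^b,\mu)$. At any given $(\Delta,\sigma,b)$, the maximizer $\hat k$ is almost surely unique, and hence locally constant in $(\Delta,\sigma,b)$. Comparing it with a treatment whose gap is zero gives $\Delta_{\hat k}\le2\max_l|\sigma_lZ_l-b_l|$. By dominated convergence, $\Psi$ is jointly continuous.

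Suppose $\Delta_j=\infty$. Replace $\Delta_j$ by a finite number larger than every finite gap. Then $j$ is chosen with positive probability. The loss strictly increases on that event and is unchanged otherwise. So all maximizers of $\Psi(\cdot,\sigma,0)$ are finite. Part 1 now follows from continuity and the compactness of $\mathcal C$ and $\mathcal C\setminus O$.

*Part 2.* Let $f_l$ and $F_l$ be the density and distribution function of $X_l$. Put $r_l=f_l/F_l$ and $F=\prod_lF_l$. The probability $p_l$ that $\delta^0$ picks $l$ is smooth in $\mu$, and

$$p_l=\int r_lF\,dx,\qquad \frac{\partial p_l}{\partial\mu_i}=-\int r_ir_lF\,dx\quad(i\ne l).$$

All integrals below converge, because $r_iF\le f_i$ and $r_l(x)=O(1+|x|)$.

Take $\mu\in S$ and a best treatment $k$. The smooth function $\mu_k-\sum_l\mu_lp_l$ is everywhere at most the regret of $\delta^0$, with equality at our state. So it is maximized over $\mathbb R^K$ at that state. For $i\ne k$, write it as

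$$\mu_k-\mu_i-\sum_{l\ne i}(\mu_l-\mu_i)p_l$$

and differentiate with respect to $\mu_i$. This gives

$$\int r_iF\,g_{\mu_i}\,dx=0\quad\text{for all }i\ne k,\qquad\text{where}\quad g_c(x)=\sum_l(\mu_l-c)r_l(x)-1. \tag{5}$$

If some $i\ne k$ were also best, then $g_{\mu_i}\le-1$, contradicting (5). So $k$ is the unique best treatment.

Let $j$ be worst, so that $j\ne k$. Every coefficient $\mu_l-\mu_j$ is nonnegative, and the $k$th is positive. Each $r_l$ is strictly decreasing by lemma S2. Hence $g_{\mu_j}$ is strictly decreasing. By (5) applied to $j$, it crosses zero at some $x_0$.

Now let $i\ne k$ satisfy $\sigma_i\ge\sigma_j$. Since $\mu_i\ge\mu_j$, we have $g_{\mu_i}\le g_{\mu_j}$. Suppose $(\mu_i,\sigma_i)\ne(\mu_j,\sigma_j)$. Then $\rho=r_i/r_j$ is strictly increasing by lemma S2. Using (5) for both $i$ and $j$,

$$0=\int r_iFg_{\mu_i}\,dx\le\int r_iFg_{\mu_j}\,dx=\int[\rho(x)-\rho(x_0)]\,r_jFg_{\mu_j}\,dx<0.$$

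The last inequality holds because the integrand is negative for all $x\ne x_0$. This contradiction proves part 2. $\square$

**Proof of lemma 2** Use the inner product $\langle x,y\rangle=\sum_kx_ky_k/\sigma_k^2$ and its norm. Then $H$ is the orthogonal complement of the constant vectors. Let $Y$ be the orthogonal projection of $X$ on $H$. For $\mu\in H$, its density on $H$ is proportional to $\exp(-\|y-\mu\|^2/2)$. The rule $\delta^0$ depends only on $Y$. For any rule that depends only on $Y$, maximal regret over $\mathbb R^K$ equals maximal regret over $H$.

*Step 1: a prior on $S$.* Let $\mathcal D$ be the convex set of rules that depend only on $Y$ and agree with $\delta^0$ outside some bounded subset of $H$. For $\delta\in\mathcal D$, put

$$d_\delta(\mu)=R(\delta,\mu)-R(\delta^0,\mu).$$

This function is continuous on $H$. It is also bounded, since its absolute value is at most $(\max_k\mu_k-\min_k\mu_k)\mathbb P_\mu(Y\in B)$ for a bounded set $B$.

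Suppose $d_\delta<0$ everywhere on $S$. Then $d_\delta\le-\eta$ on an open set $O\supset S$, for some $\eta>0$. The rule $(1-\epsilon)\delta^0+\epsilon\delta$ has regret at most $U(\sigma)-\epsilon\eta$ on $O$. By lemma 1.1 and the boundedness of $d_\delta$, its maximal regret off $O$ is also below $U(\sigma)$ for small $\epsilon>0$. This contradicts minimaxity.

So the convex set $\{d_\delta|_S:\delta\in\mathcal D\}$ is disjoint from the open convex cone of strictly negative continuous functions on $S$. By the Hahn–Banach and Riesz representation theorems, there is a probability measure $\pi$ on $S$ with

$$\int d_\delta\,d\pi\ge0\qquad\text{for all }\delta\in\mathcal D. \tag{6}$$

Let $T$ be its support.

*Step 2: indifference on the decision boundaries.* Define

$$A_k(y)=\int\mu_k\exp\big(\langle y,\mu\rangle-\|\mu\|^2/2\big)\,d\pi(\mu).$$

Let $H_i$ be the open subset of $H$ where coordinate $i$ is strictly largest. Apply (6) to the rule that picks $j$ instead of $i$ on a small ball in $H_i$. By continuity, $A_i\ge A_j$ on $H_i$. Likewise $A_j\ge A_i$ on $H_j$. Therefore $A_i=A_j$ on

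$$\{y\in H:y_i=y_j>y_l\text{ for all }l\ne i,j\}.$$

This is a nonempty open subset of the subspace $H_{ij}=\{y\in H:y_i=y_j\}$. Since $\pi$ has compact support, $A_i-A_j$ is real analytic. So it vanishes on all of $H_{ij}$.

*Step 3: switching.* Let $\Pi$ be the orthogonal projection from $H$ onto $H_{ij}$. Its kernel is spanned by $u=\sigma_i^2e_i-\sigma_j^2e_j$, because $u\in H$ and $\langle y,u\rangle=y_i-y_j$. Let $\nu$ be the image under $\Pi$ of the signed measure

$$(\mu_i-\mu_j)\exp(-\|\mu\|^2/2)\,d\pi(\mu).$$

The Laplace transform of $\nu$ is the restriction of $A_i-A_j$ to $H_{ij}$, which is zero. Since $\nu$ has compact support, $\nu=0$.

Take $\mu\in T$ with $\mu_i>\mu_j$, and let $T^-=\{\mu'\in T:\mu_i'\le\mu_j'\}$. Suppose $\Pi\mu\notin\Pi(T^-)$. As $\Pi(T^-)$ is compact, $\Pi\mu$ has an open neighborhood $B$ that misses it. The density of the signed measure above is positive on $T\cap\Pi^{-1}(B)$. That set has positive $\pi$-measure, because $\mu$ is in the support. So $\nu(B)>0$, a contradiction.

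Hence some $\mu'\in T^-$ has $\Pi\mu'=\Pi\mu$, which means $\mu'=\mu-\tau u$. Finally, $\mu_i>\mu_j$ and $\mu_i'\le\mu_j'$ force $\tau>0$. $\square$

**Proof of theorem 1** *Sufficiency.* A rule that is Bayes against a prior on its own worst-case states is minimax. If all $\sigma_k$ equal $\sigma_0$, use the uniform prior on the states $\sigma_0t_Ke_k$. If $K=2$, the regret of $\delta^0$ depends only on $|\mu_1-\mu_2|$. So $S$ contains a pair $\pm a(\sigma_1^2,-\sigma_2^2)$ with $a>0$. Use the uniform prior on this pair, whose likelihood ratio is $\exp(2a(X_1-X_2))$. In both cases $\delta^0$ is Bayes.

*Necessity.* Suppose $K\ge3$, the $\sigma_k$ are not all equal, and $\delta^0$ is minimax. Let $T$ be as in lemma 2.

For any $j$, at a point of $T$ that minimizes $\mu_j$, treatment $j$ is worst. Otherwise a switch would lower $\mu_j$. Similarly, at a point of $T$ that maximizes $\mu_j$, treatment $j$ is best.

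Choose $j$ with $\sigma_j=\sigma_{\min}$, and a point of $T$ where $j$ is worst. By lemma 1.2, every treatment except the best one at that point has $\sigma_i=\sigma_{\min}$. After relabeling, therefore,

$$\sigma_1>\sigma_2=\dots=\sigma_K.$$

Lemma 1.2 now gives two facts about every point of $S$.

- (a) If treatment 1 is best, then $\mu_2=\dots=\mu_K$.
- (b) If treatment 1 is not best, then it is the unique worst treatment.

Take $\mu\in T$ at which treatment 2 is best. By uniqueness of the best treatment and (b), $\mu_2>\mu_3>\mu_1$. Switching treatments 3 and 1 gives $\mu'\in T$ with

$$\mu_3'<\mu_3<\mu_2=\mu_2'\qquad\text{and}\qquad\mu_3'\le\mu_1'.$$

By the first relation and (a), treatment 1 is not best at $\mu'$. By (b), it is then the unique worst treatment. This contradicts the second relation. $\square$

**Proof of theorem 2** By proposition 1, $\mathcal R(\delta_N^0)=U(\sigma)$, and the infimum of $\mathcal R$ is $V(\sigma)$. Apply theorem 1. $\square$

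**Proof of theorem 3** Put $z_k=b_k^*/\sigma_k$ and $q_k=\Phi(-z_k)$. Then $\sigma_k\gamma(z_k)=v$ and $\sum_kq_k=1$.

*Lower bound.* For any rule $\delta$, we have $\sum_k\mathbb E_0\delta_k=1$. So $\mathbb E_0\delta_k\le q_k$ for some $k$. Regard $\delta_k$ as a test of the state $0$ against the state $t\sigma_ke_k$, where $t>0$. By the Neyman–Pearson lemma, its power is at most $\Phi(t-z_k)$. Hence

$$R(\delta,t\sigma_ke_k)\ge\sigma_kt\,\Phi(z_k-t).$$

Maximizing over $t$ gives $\sup_\mu R(\delta,\mu)\ge\sigma_k\gamma(z_k)=v$.

*Upper bound.* I first show that, for every $b\in\mathbb R^K$,

$$U(\sigma,b)\le\max_k\sigma_k\gamma(b_k/\sigma_k)+\sum_j\frac{\sigma_j\Phi(-b_j/\sigma_j)}{\gamma(b_j/\sigma_j)}. \tag{7}$$

Fix a state, a best treatment $k$, and gaps $\Delta_j=\mu_k-\mu_j\ge0$. Define

$$\hat\jmath=\operatorname*{argmax}_{j\ne k}\,(\sigma_jZ_j-b_j-\Delta_j),\qquad M=\max_{j\ne k}\,(\sigma_jZ_j-b_j)_+.$$

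These variables do not depend on $Z_k$. The rule picks either $k$ or $\hat\jmath$, and it picks $\hat\jmath$ only if $\sigma_kZ_k\le b_k+M-\Delta_{\hat\jmath}$. Given $(Z_j)_{j\ne k}$, its expected loss is therefore at most

$$\Delta_{\hat\jmath}\,\Phi\Big(\frac{b_k+M-\Delta_{\hat\jmath}}{\sigma_k}\Big)\le\sigma_k\gamma\Big(\frac{b_k+M}{\sigma_k}\Big)\le\sigma_k\gamma(b_k/\sigma_k)+M,$$

where the last step uses lemma S1.1. As in Lai and Robbins (1976), bound $\mathbb EM$ by $\sum_j\mathbb E(\sigma_jZ_j-b_j)_+$. Lemma S1.2 then gives (7).

At $b=b^*$, the right side of (7) is $v+\sum_jq_j\sigma_j^2/v\le v+\sigma_{\max}^2/v$. Proposition 1 completes the proof. $\square$

**Proof of theorem 4** *Part 1.* Put $\omega=\mathbb E\max_k\sigma_kZ_k$. If $k$ is best, the loss of $\delta^0$ is at most $\max_j\sigma_jZ_j-\sigma_kZ_k$. So $U(\sigma)\le\omega$.

Consider the prior with independent $\mu_k\sim\mathcal N(0,\frac9{16}\sigma_k^2)$. The posterior mean of $\mu_k$ is $\frac9{25}X_k$. Marginally, these posterior means are independent centered normals with standard deviations $\frac9{20}\sigma_k$. So the Bayes regret is $\frac34\omega-\frac9{20}\omega=\frac3{10}\omega$. This is a lower bound for $V(\sigma)$.

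*Part 2.* The quantities $U,V,v,m$ are homogeneous of degree one in $\sigma$. So take $\sigma_{\max}=1$, in which case $m=D$. By lemma S1.3, uniformly over $x\in(0,1]$,

$$D-x\gamma(D/x)=(1+o(1))\,x\sqrt{\ell^2+2\log(1/x)}.$$

Since $x\sqrt{2\log(1/x)}\le1$, it follows that

$$x\gamma(D/x)=D-x\ell+o(\ell)\qquad\text{uniformly over }x\in(0,1]. \tag{8}$$

The rule $\delta^0$ coincides with $\delta^b$ when every $b_k$ equals $D$. By (7), (8), and the definition of $m$,

$$U(\sigma)\le\max_k\sigma_k\gamma(D/\sigma_k)+\frac1{\gamma(D)}=D-\sigma_{\min}\ell+o(\ell). \tag{9}$$

If $v<\sigma_k\gamma(D/\sigma_k)$ for every $k$, then $b_k^*<D$ for every $k$, and the sum in (3) would exceed one. Thus, by theorem 3 and (8),

$$V(\sigma)\ge v\ge\min_k\sigma_k\gamma(D/\sigma_k)=D-\ell+o(\ell). \tag{10}$$

Since $V\le U$ and $\ell=o(D)$, inequalities (9) and (10) prove part 2.

*Part 3.* Keep $\sigma_{\max}=1$, and let $L$ be the number of treatments with $\sigma_k=1$. Put $a_n=\Phi^{-1}(1-1/n)$. In the sum that defines $m$, the largest term is $\Phi(-D)$, and it occurs $L$ times. Hence $a_L\le D\le a_K$.

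Lemma S1.4, with $z=a_K$ and $x=a_K-a_L$, gives $a_K^2-a_L^2\le2\log(K/L)=O(1)$. Therefore

$$D=a_K+o(1)\sim\sqrt{2\log K},\qquad \ell\sim\sqrt{\log\log K}.$$

The largest term in (3) is $\Phi(-\gamma^{-1}(v))$, which must be at least $1/K$. So $v\le\gamma(a_K)\le\gamma(D)+o(1)$. Together with theorem 3, (8), and (10), this gives

$$V(\sigma)=D-\ell+o(\ell). \tag{11}$$

Theorem 3 and $v\sim D$ also give the claim about $b^*$.

It remains to match (9) from below. Take $k$ with $\sigma_k=\sigma_{\min}$, and let $W=\max_{j\ne k}\sigma_jZ_j$. Since $\sigma_j\le1$, lemma S1.4 gives

$$\mathbb P(\sigma_jZ_j>D-1)\ge\Phi(1-D/\sigma_j)\ge e^{D-1/2}\,\Phi(-D/\sigma_j).$$

Also $\sum_{j\ne k}\Phi(-D/\sigma_j)\ge1/2$. By independence,

$$\mathbb P(W\le D-1)\le\exp\big(-e^{D-1/2}/2\big)=o(1/D).$$

For $t\geq 0$, the regret of $\delta^0$ at $te_k$ is at least $t\,\mathbb P(W>D-1)\,\Phi((D-1-t)/\sigma_k)$. Maximize over $t$, and use lemma S1.1 and (8), to obtain

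$$U(\sigma)\ge\big(1-o(1/D)\big)\,\sigma_k\gamma\Big(\frac{D-1}{\sigma_k}\Big)=D-\sigma_{\min}\ell+o(\ell).$$

Combining this with (9) and (11) proves part 3. $\square$

**Proof of proposition 2** *Part 1.* Let $\delta$ have maximal regret $r$. Write $\mathbb E_k$ for expectation at the state $\sigma_kt_Ke_k$. Then $r/\sigma_k\ge t_K(1-\mathbb E_k\delta_k)$ for each $k$.

The likelihood ratio of the $k$th state against $0$ is $\exp(t_KX_k/\sigma_k-t_K^2/2)$. So $\sum_k\mathbb E_k\delta_k$ is maximized by picking the largest $X_k/\sigma_k$. That rule errs with probability $G_K(t_K)$ at each of the $K$ states. Summing over $k$ gives

$$r\sum_k\sigma_k^{-1}\ge Kt_KG_K(t_K)=Kc_K.$$

*Part 2.* By scaling, take $\sigma_0=1$. Use the penalties $b_k=\kappa_K(\sigma_k-1)$, which define the same rule as $\kappa_K\sigma$. Write $t=t_K$, and let $G,G',G''$ denote $G_K$ and its derivatives at $t$. The first-order condition for $t$ is $G+tG'=0$.

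At the state $te_k$, the regret of $\delta^b$ is

$$t\,\mathbb P\Big(\max_{j\ne k}(\sigma_jZ_j-b_j)-\sigma_kZ_k+b_k>t\Big).$$

Its partial derivatives at $\sigma=(1,\dots,1)$ and $b=0$ are as follows.

- The derivative in $b_k$ is $-tG'=G$. A common shift of $b$ has no effect. By symmetry, the derivative in each other $b_j$ is $-G/(K-1)$.
- The derivative in $\sigma_k$ is $tG''$, by the heat equation for the normal density. Multiplying all the $\sigma_j$ by $c$ gives regret $tG_K(t/c)$, whose derivative at $c=1$ is $-t^2G'=c_K$. So the derivative in each other $\sigma_j$ is $(c_K-tG'')/(K-1)$.

Now let $b$ vary with $\sigma$ as specified. The total derivative in $\sigma_k$ is $tG''+\kappa_KG=c_K/K$. The total derivative in each other $\sigma_j$ is

$$\frac{c_K-tG''-\kappa_KG}{K-1}=\frac{c_K}{K}.$$

The function $\Psi$ in the proof of lemma 1 is jointly continuous, and $\mathcal C$ is compact. So, as $\varepsilon\to0$, the worst-case states of $\delta^b$ approach the set $\{te_1,\dots,te_K\}$, up to additive constants. Near each of these states, regret is continuously differentiable in $(\mu,\sigma,b)$.

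Apply the mean value theorem in $\sigma$, holding a worst-case state of $\delta^b$ fixed. Regret at that state is at most $c_K$ when $\sigma=(1,\dots,1)$. Hence

$$U(\sigma,\kappa_K\sigma)\le c_K+\frac{c_K}{K}\sum_j(\sigma_j-1)+o(\varepsilon)=c_K\bar\sigma+o(\varepsilon).$$

By part 1, $V(\sigma)\ge c_K\bar\sigma-O(\varepsilon^2)$. Since $V(\sigma)\le U(\sigma,\kappa_K\sigma)$, both expansions follow. $\square$

**Proof of theorem 5** For part 1, the first inequality follows from propositions 1 and 2.1 with $\sigma_k=s/\sqrt{\lambda_k}$. The second is the Cauchy–Schwarz inequality $\sum_k\sqrt{\lambda_k}\le\sqrt K$, with its equality condition. Attainment follows from (2) and proposition 1.

For part 2, if the $\sigma_k$ are not all equal, keep the design and apply theorem 2. Otherwise all $\sigma_k$ equal some $\sigma_0$, and the plug-in rule has $\mathcal R=c_K\sigma_0$. In this case $\lambda_k\propto s_k^2$, so $\lambda_i<\lambda_j$ for some $i,j$. Move a share $\eta>0$ from $j$ to $i$. Then $\varepsilon=O(\eta)$ and

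$$\bar\sigma=\sigma_0-\frac{\sigma_0}{2K}\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)\eta+o(\eta).$$

By propositions 1 and 2.2, rule (1) with $b(\sigma)=\kappa_K\sigma$ has $\mathcal R<c_K\sigma_0$ under the new design when $\eta$ is small. $\square$

## B Facts about the normal distribution

This appendix collects the elementary facts used above. I make no claim of novelty for them.

**Lemma S1**

1. *$\gamma$ is a strictly increasing, 1-Lipschitz bijection from $\mathbb R$ onto $(0,\infty)$.*
2. *$\gamma(z)\,\mathbb E(Z-z)_+\le\Phi(-z)$ for every $z$.*
3. *$z-\gamma(z)\sim\sqrt{2\log z}$ as $z\to\infty$.*
4. *$\Phi(x-z)\ge e^{xz-x^2/2}\,\Phi(-z)$ for all $x\ge0$ and all $z$.*

**Proof**

1. We have $\gamma(z)=\sup_u(z-u)\Phi(u)$, a supremum of 1-Lipschitz functions. The maximum in the definition is attained at some $t>0$, so $\gamma$ is positive and strictly increasing. Markov's inequality gives $\gamma(z)\le\mathbb E(z-Z)_+$, which tends to zero as $z\to-\infty$. Also $\gamma(z)\ge z/2$.

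2. Put $a=\mathbb E[Z-z\mid Z>z]$. Then
$$\gamma(z)\le\mathbb E(z-Z)_+=z+\mathbb E(Z-z)_+\le z+a.$$
The variance of $Z$ given $Z>z$ is $1-a(z+a)$, which is positive. Thus $a\gamma(z)\le1$. Multiply by $\Phi(-z)$.

3. Put $\ell=\sqrt{2\log z}$, and write
$$z-\gamma(z)=\inf_u\{u\Phi(u)+z\Phi(-u)\}.$$
Taking $u=\ell$ gives the upper bound $\ell+z\phi(\ell)/\ell=\ell+o(1)$. For the lower bound, fix $a\in(0,1)$. If $u\ge a\ell$, the first term is at least $a\ell\,\Phi(a\ell)$. If $u<a\ell$, the first term is at least $-1$ and the second is at least $z\Phi(-a\ell)=z^{1-a^2+o(1)}$, which eventually exceeds $\ell+1$. Let $a\uparrow1$.

4. Use $\Phi(x-z)=\int_z^\infty\phi(y)e^{xy-x^2/2}\,dy$. $\square$

**Lemma S2** *Let $r(x;\mu,\sigma)$ be the ratio of the density to the distribution function of $\mathcal N(\mu,\sigma^2)$. It is strictly decreasing in $x$. If $\mu'\ge\mu$, $\sigma'\ge\sigma$, and $(\mu',\sigma')\ne(\mu,\sigma)$, then $r(x;\mu',\sigma')/r(x;\mu,\sigma)$ is strictly increasing in $x$.*

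**Proof** A change of variables gives

$$\frac1{r(x;\mu,\sigma)}=\sigma^2\int_0^\infty\exp\big((x-\mu)u-\sigma^2u^2/2\big)\,du.$$

So $-\partial_x\log r$ is the mean of $u$ under the density on $(0,\infty)$ proportional to the integrand. This mean is positive, which proves the first claim. Passing to $(\mu',\sigma')$ multiplies the integrand by a strictly decreasing function of $u$, and so strictly lowers the mean. This proves the second claim. $\square$

**Lemma S3** *The function $tG_K(t)$ has a unique maximizer on $(0,\infty)$.*

**Proof** The density $(K-1)\phi\Phi^{K-2}$ of $\max_{2\le j\le K}Z_j$ is log-concave. Convolutions and tail integrals of log-concave densities are log-concave (Prékopa, 1973). So $G_K$ is log-concave, and $\log t+\log G_K(t)$ is strictly concave. It tends to $-\infty$ at both ends of $(0,\infty)$. $\square$
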